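\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Piecewise deterministic scaling limits of Lifted Metropolis-Hastings\\ in general Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BR} showed that under Lifted Metropolis-Hastings (LMH) the magnetization of the Curie-Weiss model converges to a zig-zag process, at jump rate $n^{1/2}$ above the critical temperature and $n^{3/4}$ at the critical temperature. We obtain a zig-zag limit at rate $n^{1/2}$, along subsequences, for every sequence of Ising models with bounded local fields, on any graphs and at any temperature. In general the parameters of the limit are random and constant in time. On $d_n$-regular graphs we determine when the Curie-Weiss limit itself appears: the sharp conditions are $d_n\to\infty$ at high temperature or in a non-zero field, and $d_n/\sqrt n\to\infty$ for expanders at the critical temperature. The low temperature phases are covered on strong expanders. On graphs of bounded degree we prove that the motion of the magnetization is at most diffusive beyond the scale $n^{1/2}$, so that LMH does not remove critical slowing down there.
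\end{abstract}

\section{Introduction}

A reversible Markov chain tends to explore its state space by diffusion. One may try to make the motion ballistic by `lifting' the chain, that is, by adding a variable that remembers a direction of travel. This idea goes back to \citet{DHN} and \citet{CLP}. For spin systems it was implemented by \citet{TCV}, whose algorithm, \emph{Lifted Metropolis-Hastings} (LMH), alternates between periods in which the magnetization only increases and periods in which it only decreases.

The closest earlier work is that of \citet[Theorems 3 and 4]{BR}. For the Curie-Weiss model with $n$ spins they proved that the magnetization under LMH converges to a piecewise deterministic \emph{zig-zag process}. The time scale is $n^{1/2}$ transitions at inverse temperature $\beta<1$ and $n^{3/4}$ at the critical point, against $n$ and $n^{3/2}$ for Metropolis-Hastings. The case $\beta>1$ was left open. Their proof starts from a special feature of the complete graph: magnetization and direction together form a Markov chain with explicit transition probabilities.

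The zig-zag process has since become a sampler in its own right \citep{BFR}. For lifted chains on discrete spaces, \citet{Monthus} studies large deviations in the Curie-Weiss model and \citet{GM} compare asymptotic variances with those of reversible chains. \citet{BGZ} derive scaling limits for a different dynamics, with continuous momenta, and point out that standard lifted samplers can become diffusive on heterogeneous targets. The Ising chain is considered by \citet{SH}, and simulations by \citet{FW} suggest that lifting gains much less on the square lattice than in mean field. We are not aware of a scaling limit for LMH on a general interaction graph, where the magnetization has no autonomous dynamics.

In this paper we show that the zig-zag limit is a property of all Ising models with bounded local fields. What distinguishes mean-field models is that the zig-zag process explores the whole equilibrium distribution of the magnetization. In general it oscillates around a random centre which does not move on the time scale of the oscillations. The results are summarised below.

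\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Model & Scale & Limit of the magnetization\\
\hline\hline
any graph, any temperature & $n^{1/2}$ & zig-zag, random parameters (Theorem~\ref{thm:general})\\
regular, $d_n\to\infty$, non-critical & $n^{1/2}$ & as for Curie-Weiss (Theorem~\ref{thm:noncritical})\\
regular expanders, critical & $n^{3/4}$ & as for Curie-Weiss iff $d_n\gg n^{1/2}$ (Theorem~\ref{thm:critical})\\
bounded degree, any temperature & $\gg n^{1/2}$ & no motion (Theorem~\ref{thm:diffusive})\\
\hline
\end{tabular}
\end{center}

Here `scale' refers to both the number of transitions and the change in the total magnetization. In the second line an expansion condition is needed only in the two-phase region. The two theorems of \citet{BR} are the case of the complete graph, with $\beta\le1$, in the second and third lines. As in their work, all chains are started in equilibrium.

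The main idea is to follow the signed switching rate of LMH instead of the magnetization. Its variance is controlled by detailed balance alone, at every temperature, and it moves at a velocity which cannot change during $O(n^{1/2})$ spin flips. Our equilibrium estimates use integration by parts in the manner of Stein's method \citep{Chatterjee,CS}. Equilibrium fluctuations on regular graphs were studied by \citet{DM}, who obtain the Curie-Weiss limit laws on well connected graphs with $d_n\gg n^{1/2}$ (with an extra logarithm at the critical point, and for smaller degrees at high temperature in zero field). They also give an example with $d_n$ of order $n^{1/2}$ in which the critical law changes. Our expansion of the local fields at the critical point follows their approach. An equilibrium limit law does not by itself determine the behaviour of LMH; see Remark~\ref{rem:rrg}.

\subsection{Outline}
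Section~\ref{sec:prelim} introduces the models, the algorithm and the zig-zag process. The general scaling limit is stated in Section~\ref{sec:general}, the results for regular graphs in Section~\ref{sec:regular}, and the diffusive bound in Section~\ref{sec:bounded}. All proofs are collected in Section~\ref{sec:proofs}. They include a criterion which reduces a zig-zag limit to two equilibrium estimates (Proposition~\ref{prop:criterion}).

\section{Preliminaries}\label{sec:prelim}

\subsection{The Ising model}
On $S^n=\{-1,1\}^n$ let
\[
\pi^n(x)\propto\exp\Big(\tfrac12\sum_{i,k}K_{ik}x_ix_k+\sum_ih_ix_i\Big),
\]
where $K$ is symmetric with zero diagonal. Both $K$ and $(h_i)$ depend on $n$, and their entries may have either sign. We write $\pi(f)$ for the expectation of $f$ under $\pi^n$. The total magnetization is $M=\sum_ix_i$, and $m=M/n$. The local field at site $i$ is $u_i=h_i+\sum_kK_{ik}x_k$. The following is assumed throughout.

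\begin{assumption}\label{ass:bounded}
There is a constant $\Lambda$ such that $|h_i|+\sum_k|K_{ik}|\le\Lambda$ for all $i$ and $n$.
\end{assumption}

\subsection{Lifted Metropolis-Hastings (LMH)}
Let $x^{(i)}$ be $x$ with spin $i$ reversed. Metropolis-Hastings proposes $x^{(i)}$ with probability $1/n$ and accepts it with probability $p_i(x)=1\wedge\exp(-2x_iu_i)$. Put
\[
a_n:=\frac1n\sum_ip_i\in[e^{-2\Lambda},1],\qquad D:=\sum_ix_ip_i .
\]
The lifting of \citet{TCV} with respect to the magnetization has transition probabilities on $S^n\times\{-1,1\}$ given by
\[
T^n\big((x,j),(x^{(i)},j)\big)=\frac{p_i(x)}n\quad\text{if }x_i=-j,\qquad
T^n\big((x,j),(x,-j)\big)=\frac{\max(0,jD(x))}n ,
\]
and the chain stays put with the remaining probability. It leaves invariant the product of $\pi^n$ and the uniform distribution on $\{-1,1\}$ \citep[Section 2.2]{BR}.

Let $(X^n,J^n)$ be the stationary continuous time chain which makes $T^n$-transitions at rate $s_n$. Given a centring $z_n$, put $Y_n:=(M-z_n)/s_n$ and
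\[
Y^n(t):=Y_n(X^n(t)),\qquad U^n(t):=\frac{M(X^n(t))-M(X^n(0))}{s_n}.
\]
The displacement $U^n$ makes sense even when $M$ is not concentrated on the scale $s_n$. Weak convergence of processes is always in the Skorohod space $D([0,\infty),\R\times\{-1,1\})$.

\subsection{The zig-zag process}
For $a>0$ and a continuous function $g$, the \emph{zig-zag process with speed $a$ and rate function $g$} is the Markov process on $\R\times\{-1,1\}$ with generator
\[
L\varphi(y,j)=aj\frac{\partial\varphi}{\partial y}(y,j)+\max(0,jg(y))\,\big(\varphi(y,-j)-\varphi(y,j)\big).
\]
It does not explode, since its speed is finite and $g$ is locally bounded. If $g$ is a polynomial of odd degree with positive leading coefficient, then the process is exponentially ergodic. In its stationary distribution the direction is uniform and the position is independent of it, with density proportional to $\exp(-a^{-1}\int_0^yg)$. See \citet[Section 5]{BR}.

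\section{Scaling limit for Lifted Metropolis-Hastings applied to general Ising models}\label{sec:general}

Our first result needs no condition on the graph or the temperature, and no decay of correlations.

\begin{theorem}[Scaling limit of LMH for general Ising models]\label{thm:general}
Suppose Assumption~\ref{ass:bounded} holds and let $s_n=n^{1/2}$. Every subsequence has a further subsequence along which the following hold.
\begin{itemize}
\item[(i)] $(U^n,J^n)$ converges weakly to a process $(U,J)$ of the following form. There are bounded random variables $a\ge e^{-2\Lambda}$ and $l\ge0$, and a random variable $W$ whose conditional law given $(a,l)$ is $\cN(0,al)$. Given $(a,l,W)$, the process $(U,J)$ is the zig-zag process with speed $a$ and rate function $y\mapsto W+ly$, with $U(0)=0$ and $J(0)$ uniform.
\item[(ii)] If the $z_n$ are constants such that $Y_n$ is tight under $\pi^n$, then $l>0$ almost surely, and $(Y^n,J^n)$ converges weakly to $(Z+Y,J)$. Here $Z$ is a random variable and, given $(a,l,Z)$, the process $(Y,J)$ is the stationary zig-zag process with speed $a$ and rate function $y\mapsto ly$.
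\end{itemize}
\end{theorem}

On $\{l>0\}$ the process $U$ in (i) is the displacement of a stationary zig-zag process with Gaussian invariant distribution $\cN(0,a/l)$. This is so even if the equilibrium fluctuations of $M$ are not Gaussian. On $\{l=0\}$ the motion is along a straight line.

\begin{remark}
Subsequences cannot be avoided, because the models for different $n$ are unrelated. The proof identifies $(a,l)$ as the limit in law of $(a_n,l_n)$, with $l_n$ given by~\eqref{eq:ln}. If this pair converges in law, then (i) holds along the full sequence.
\end{remark}

\section{Scaling limits on regular graphs}\label{sec:regular}

\begin{assumption}\label{ass:regular}
$G_n$ is a simple $d_n$-regular graph on $n$ vertices and $P$ is its adjacency matrix divided by $d_n$. We have $K=\beta_nP$ with $0\le\beta_n\to\beta<\infty$, and $h_i=h$ for all $i$ and $n$.
\end{assumption}

Let $Q:=P-n^{-1}\one\one^\top$ and let $\lambda_n$ be its operator norm, the largest absolute value of a non-trivial eigenvalue of $P$. The Curie-Weiss model has $d_n=n-1$, $\beta_n=\beta(1-1/n)$ and $\lambda_n=1/(n-1)$. Our $h$ is the product $\beta h$ of \citet{BR}. Let $m_0$ be the maximizer in
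\begin{equation}\label{eq:Phi}
\Phi(\beta,h):=\max_{|y|\le1}\Big\{\tfrac12\beta y^2+hy-\tfrac{1+y}2\log\tfrac{1+y}2-\tfrac{1-y}2\log\tfrac{1-y}2\Big\}.
\end{equation}
It is unique unless $h=0$ and $\beta>1$, in which case we take the positive one. It satisfies $m_0=\tanh(\beta m_0+h)$, and $\gamma:=1-\beta(1-m_0^2)$ is positive for $(\beta,h)\ne(1,0)$. For these parameters put
\[
a(h,\beta):=1-|m_0|,\qquad l(h,\beta):=\frac{\gamma}{1+|m_0|},\qquad v:=\frac{a(h,\beta)}{l(h,\beta)}=\frac{1-m_0^2}{\gamma}.
\]
For $\beta<1$ these are the constants found by \citet{BR}.

\begin{theorem}[Scaling limit of LMH away from the critical point]\label{thm:noncritical}
Suppose Assumption~\ref{ass:regular} holds, $s_n=n^{1/2}$ and $d_n\to\infty$. Suppose that either
\begin{itemize}
\item[(a)] $h\ne0$ or $\beta<1$, and $z_n=\pi(M)$; or
\item[(b)] $h=0$, $\beta>1$, $\lambda_n\to0$, and $z_n=\sign(M)\,\pi(|M|)$, with $\sign(0):=1$.
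\end{itemize}
Then $(Y^n,J^n)$ converges weakly to the stationary zig-zag process with speed $a(h,\beta)$ and rate function $y\mapsto l(h,\beta)y$.

Conversely, suppose Assumption~\ref{ass:regular} holds with $\beta>0$, the $G_n$ are connected, $d_n\ge4$ and $d_n\not\to\infty$. Then, with $s_n=n^{1/2}$, there are no constants $z_n$ and $a',l'>0$ for which $(Y^n,J^n)$ converges weakly to the stationary zig-zag process with speed $a'$ and rate function $y\mapsto l'y$.
\end{theorem}

In case (a) no expansion is required and $d_n$ may grow arbitrarily slowly. Hypercubes, and tori of diverging dimension or interaction range, are examples.

\begin{remark}
On the complete graph, $\pi(M)$ in (a) and $\pi(|M|)$ in (b) may be replaced by $nm_0$. Indeed, the classical central limit theorem \citep[see][Lemma 1.2]{DM} gives the same limit $\cN(0,v)$ for that centring, so the two centrings differ by $o(n^{1/2})$. Thus Theorem 3 of \citet{BR} extends to all non-critical parameters.
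\end{remark}

At the critical temperature a much larger degree is needed. We allow the whole critical window.

\begin{theorem}[Scaling limit of LMH at the critical temperature]\label{thm:critical}
Suppose Assumption~\ref{ass:regular} holds with $h=0$, $n^{1/2}(\beta_n-1)\to\theta\in\R$ and $\limsup_n\lambda_n<1$. Let $s_n=n^{3/4}$ and $z_n=0$. Then $(Y^n,J^n)$ converges weakly to the stationary zig-zag process with speed $1$ and rate function $y\mapsto y^3/3-\theta y$ if and only if $d_n/n^{1/2}\to\infty$.
\end{theorem}

The `only if' part does not use the condition on $\lambda_n$. We do not determine what happens for $1\ll d_n=O(n^{1/2})$ when the temperature is retuned to the graph.

\begin{remark}\label{rem:MH}
For stationary Metropolis-Hastings with transitions at rate one, the spectral theorem gives $\E[(M(X(t))-M(X(0)))^2]\le4t$. It therefore needs at least of order $s_n^2$ transitions to move $M$ by $s_n$. Under the conditions for convergence in Theorems~\ref{thm:noncritical} and~\ref{thm:critical}, LMH needs only of order $s_n$.
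\end{remark}

\section{Diffusive behaviour on graphs of bounded degree}\label{sec:bounded}

We return to general $K$ and $(h_i)$. The \emph{interaction graph} joins $i$ and $k$ when $K_{ik}\ne0$.

\begin{assumption}\label{ass:degree}
Assumption~\ref{ass:bounded} holds, and all degrees in the interaction graph are at most a constant $\Delta$.
\end{assumption}

Under this assumption LMH obeys the bound of Remark~\ref{rem:MH}, up to a constant factor and the amplitude of the zig-zag oscillation.

\begin{theorem}[Diffusive bound for LMH]\label{thm:diffusive}
Suppose Assumption~\ref{ass:degree} holds and let $s_n=1$. There is a constant $C=C(\Lambda,\Delta)$ such that for all $n$ and all $t\ge0$,
\[
\E\big[(M(X^n(t))-M(X^n(0)))^2\big]\le C(n+t).
\]
Moreover, the random variable $l$ of Theorem~\ref{thm:general} is at least $1/C$.
\end{theorem}

For general $s_n$ the bound reads $\E[U^n(t)^2]\le C(n+s_nt)/s_n^2$. So for $s_n\gg n^{1/2}$ the displacement vanishes in the limit, at any temperature. Also, the autocorrelation of $M$ after $t$ transitions (on average) is at least $1-C(n+t)/\Var(M)$. Whenever the susceptibility $\Var(M)/n$ diverges, LMH needs at least of order $\Var(M)$ transitions to decorrelate the magnetization.

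\begin{remark}\label{rem:rrg}
For the critical Ising model on a random regular graph of fixed degree, $M/n^{3/4}$ has a quartic limit law, as in the Curie-Weiss model \citep{PS}. By Theorem~\ref{thm:diffusive}, LMH nevertheless needs at least of order $n^{3/2}$ transitions on these graphs, compared with $n^{3/4}$ in Theorem~\ref{thm:critical}.
\end{remark}

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line.

\subsection{Estimates for general Ising models}

For $f:S^n\to\R$ let $\partial_if$ be the value of $f$ at $x_i=+1$ minus its value at $x_i=-1$. This does not depend on $x_i$. Put $[f]:=\max_{i,x}|\partial_if(x)|$ and
\[
\cA f:=\tfrac12\sum_ip_i\,\partial_if,\qquad \cG f:=-\sum_ix_ip_i\,\partial_if=\sum_ip_i\,\big(f(x^{(i)})-f(x)\big).
\]
Then $\cA M=na_n$ and $\cG M=-2D$. We have the product rule
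\begin{equation}\label{eq:product}
\partial_i(fg)=f\,\partial_ig+g\,\partial_if-x_i\,\partial_if\,\partial_ig .
\end{equation}
With $\bar K_{ik}:=|K_{ik}|+1_{\{i=k\}}$ we have $|\partial_kp_i|+|\partial_k(x_ip_i)|\le C\bar K_{ik}$. Hence $[a_n]\le C/n$ and $[D]\le C$.

The indicator of $x_i=-j$ is $(1-jx_i)/2$, so a function of $x$ alone satisfies $T^nf-f=n^{-1}(j\cA f+\frac12\cG f)$. By Dynkin's formula,
\begin{equation}\label{eq:dynkin}
f(X^n(t))-f(X^n(0))=\frac{s_n}n\int_0^t\big\{J^n(r)\cA f(X^n(r))+\tfrac12\cG f(X^n(r))\big\}\,dr+R_f(t),
\end{equation}
where $R_f$ is a martingale with $\E[R_f(t)^2]\le s_nt[f]^2$.

Let $\tau_i:=\tanh u_i$ be the conditional mean of $x_i$ given the other spins, and put
\[
\xi_i:=x_i-\tau_i,\qquad\Xi:=\sum_i\xi_i,\qquad w(u):=\frac1{1+|\tanh u|}=\frac{1+e^{-2|u|}}2 .
\]
The function $w$ is even and $1$-Lipschitz. Distinguishing the signs of $x_i$ and $u_i$ gives $x_ip_i=w(u_i)\xi_i$. Since $x_i\xi_i=1-\tau_i^2-\tau_i\xi_i$, it follows that
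\begin{equation}\label{eq:Da}
D=\sum_iw(u_i)\xi_i,\qquad a_n=\frac1n\sum_i(1-|\tau_i|)-\frac1n\sum_iw(u_i)\tau_i\xi_i .
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:ibp}
For all $f,g:S^n\to\R$,
\[
\pi(Df)=\pi(\cA f),\qquad \pi(f\,\cG g)=-\tfrac12\sum_i\pi(p_i\,\partial_if\,\partial_ig),\qquad \pi(\xi_if)=\tfrac12\pi\big((1-\tau_i^2)\partial_if\big).
\]
\end{lemma}
\begin{proof}
By detailed balance the measure $p_i\pi^n$ is invariant under $x\mapsto x^{(i)}$. Hence $\pi(x_ip_if)=\frac12\pi(p_i\partial_if)$, which gives the first two identities. For the third, condition on the spins other than $x_i$. Then $f$ is affine in $x_i$ with slope $\frac12\partial_if$, and $x_i$ has variance $1-\tau_i^2$.
\end{proof}

\begin{lemma}[Moment bounds]\label{lem:moments}
Let $\Sigma=\sum_iF_i\xi_i$, where $F_i$ does not depend on $x_i$. The following hold with $C=C(\Lambda)$.
\begin{itemize}
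\item[(i)] If $F_i=\chi(u_i)$, where $|\chi|\le1$ and $\chi$ is $2$-Lipschitz, then $\pi(\Sigma^2)\le C\sum_i\pi(|F_i|)$.
\item[(ii)] If the $F_i$ are constants, then $\pi(\Sigma^4)\le C(\sum_iF_i^2)^2$.
\item[(iii)] In general, $\pi(\Sigma^2)\le C\sum_i\pi(F_i^2)+C\sum_{i,k}\pi((\partial_kF_i)^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ibp}, for every $f$,
\begin{equation}\label{eq:Sigmaf}
|\pi(\Sigma f)|\le\tfrac12\sum_k\pi(|F_k|\,|\partial_kf|).
\end{equation}

(i) We have $|\partial_k(F_i\xi_i)|\le C\bar K_{ik}$, so $[\Sigma]\le C$. Take $f=\Sigma$.

(ii) Here $|\partial_k\Sigma|\le\alpha_k:=2\sum_i\bar K_{ik}|F_i|$. In the Euclidean norm $\|\alpha\|\le2(1+\Lambda)\|F\|$. Taking $f=\Sigma$ in~\eqref{eq:Sigmaf} gives $\pi(\Sigma^2)\le C\|F\|^2$. Now take $f=\Sigma^3$ and use $|\partial_k(\Sigma^3)|\le3\alpha_k(|\Sigma|+\|\alpha\|)^2$.

(iii) The diagonal terms contribute at most $4\sum_i\pi(F_i^2)$. For $i\ne k$, condition on all spins except $x_i$ and $x_k$. Then $F_i$ is a function of $x_k$ and $F_k$ is a function of $x_i$. With $\kappa=K_{ik}$, the conditional probabilities $q(x_i,x_k)$ are proportional to $\exp(\kappa x_ix_k+h'x_i+h''x_k)$ for some $h',h''$, and
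\[
\xi_i=x_i-\tanh(\kappa x_k+h'),\qquad \xi_k=x_k-\tanh(\kappa x_i+h'').
\]
Vary $\kappa$ while keeping $h',h'',F_i,F_k$ fixed. The four numbers $q\,\xi_i\xi_k$ are Lipschitz in $\kappa$ with an absolute constant. At $\kappa=0$ the expectation of $(\xi_iF_k)(\xi_kF_i)$ factorizes, and its absolute value is at most $\frac14|\partial_iF_k|\,|\partial_kF_i|$. Consequently
\[
|\pi(F_i\xi_iF_k\xi_k)|\le\tfrac14\pi(|\partial_iF_k||\partial_kF_i|)+C|K_{ik}|\,\pi\big((|F_i|+|\partial_kF_i|)(|F_k|+|\partial_iF_k|)\big).
\]
Bound each product by a sum of squares, sum over $i\ne k$, and use Assumption~\ref{ass:bounded}.
\end{proof}

By~\eqref{eq:Da} and Lemma~\ref{lem:moments}(i), for every model satisfying Assumption~\ref{ass:bounded},
\begin{equation}\label{eq:basic}
\pi(D^2)\le Cn,\qquad \pi\Big(\Big|a_n-\frac1n\sum_i(1-|\tau_i|)\Big|\Big)\le Cn^{-1/2}.
\end{equation}

\subsection{Convergence to a zig-zag process}

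In this subsection $s_n\to\infty$ and $s_n/n\to0$. Put $W_n:=s_nD/n$, so that $J^n$ switches at rate $\max(0,J^nW_n(X^n))$.

Fix $t_0>0$ and apply~\eqref{eq:dynkin} to $f=M/s_n$. The drift is $J^na_n-D/n$. By stationarity and~\eqref{eq:basic}, the integral of $|D|/n$ over $[0,t_0]$ tends to zero in mean. The martingale tends to zero uniformly on $[0,t_0]$ in probability, by Doob's inequality. The number of transitions up to time $t_0$ is Poisson with mean $s_nt_0=o(n)$, and each changes $a_n$ by at most $C/n$. Therefore
\begin{equation}\label{eq:speed}
\sup_{t\le t_0}\Big|U^n(t)-a_n(X^n(0))\int_0^tJ^n(r)\,dr\Big|\to0\quad\text{in probability}.
\end{equation}

The switching times are handled by the usual coupling through Poisson thinning.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $\eta_n:S^n\to\R^q$ and let $g:\R^q\times\R\to\R$ be continuous. Suppose $(a_n,\eta_n)$ converges in law under $\pi^n$ to $(a,\eta)$, and that for all $t_0$
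\begin{equation}\label{eq:ratehyp}
\int_0^{t_0}\big|W_n(X^n(t))-g\big(\eta_n(X^n(0)),U^n(t)\big)\big|\,dt\to0\quad\text{in probability}.
\end{equation}
Then $(\eta_n(X^n(0)),U^n,J^n)$ converges weakly to $(\eta,U,J)$. Given $(a,\eta)$, the process $(U,J)$ is the zig-zag process with speed $a$ and rate function $g(\eta,\cdot)$, with $U(0)=0$ and $J(0)$ uniform.
\end{lemma}
\begin{proof}
In this proof $a_n$ and $\eta_n$ are evaluated at $X^n(0)$. Construct the chain from independent Poisson random measures, one for each spin and one for the direction. The last has unit intensity on $(0,\infty)^2$, and $J^n$ switches at time $t$ if it has an atom $(t,z)$ with $z\le J^n(t-)W_n(X^n(t-))$. Define $(\hat U,\hat J)$ by $\hat J(0)=J^n(0)$ and $\hat U(t)=a_n\int_0^t\hat J$, where $\hat J$ switches at those atoms of the same measure for which $z\le\hat J(t-)g(\eta_n,\hat U(t))$. Given $X^n(0)$, this is a zig-zag process with speed $a_n$, rate function $g(\eta_n,\cdot)$ and uniform initial direction.

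Let $\sigma$ be the first time at which $J^n\ne\hat J$. The compensator of $1_{\{\sigma\le t\}}$ is at most
\[
I(t):=\int_0^{t\wedge\sigma}|W_n(X^n(r))-g(\eta_n,\hat U(r))|\,dr .
\]
Stopping when $I$ reaches $\delta$ gives $\P(\sigma\le t_0)\le\delta+\P(I(t_0)\ge\delta)$ for each $\delta>0$. By~\eqref{eq:speed}, $\sup_{t\le t_0\wedge\sigma}|U^n-\hat U|\to0$ in probability. Also $\eta_n$ is tight, $|\hat U|\le t_0$ on $[0,t_0]$, and $g$ is uniformly continuous on compact sets. So~\eqref{eq:ratehyp} gives $I(t_0)\to0$ in probability, and $\P(\sigma\le t_0)\to0$. Thus the uniform distance on $[0,t_0]$ between $(U^n,J^n)$ and $(\hat U,\hat J)$ tends to zero in probability.

The same coupling, applied to two zig-zag processes, shows that the law of the zig-zag process is weakly continuous in the parameters $(a,\eta)$. Hence $(\eta_n,\hat U,\hat J)$ has the stated limit.
\end{proof}

We identify limit laws with the following fact, which is the basis of Stein's method. Let $g$ be a polynomial, $b\ne0$, and $\rho$ a probability measure on $\R$. Then
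\begin{equation}\label{eq:stein}
\int(b\varphi'-g\varphi)\,d\rho=0\ \text{ for all }\varphi\in C_c^\infty(\R)\quad\Longrightarrow\quad\rho(dy)\propto\exp\Big(-b^{-1}\int_0^yg\Big)dy .
\end{equation}
Indeed, the hypothesis says that $\exp(b^{-1}\int_0^yg)\rho$ has distributional derivative zero. A countable family of test functions suffices, so~\eqref{eq:stein} also applies to conditional laws.

\begin{proposition}[Equilibrium criterion]\label{prop:criterion}
Let $a>0$ and let $g$ be a polynomial of odd degree with positive leading coefficient. Let $z_n:S^n\to\R$ be such that the event $\Omega_n=\{\partial_iz_n\ne0\text{ for some }i\}$ has probability $o(1/s_n)$. Suppose that $Y_n$ is tight and
\[
\pi(|a_n-a|)\to0,\qquad\pi(|W_n-g(Y_n)|)\to0 .
\]
Then $(Y^n,J^n)$ converges weakly to the stationary zig-zag process with speed $a$ and rate function $g$.
\end{proposition}
\begin{proof}
For $\varphi\in C_c^\infty(\R)$, Lemma~\ref{lem:ibp} and Taylor's theorem give
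\[
\pi(W_n\varphi(Y_n))=\frac{s_n}n\pi\big(\cA(\varphi(Y_n))\big)=\pi(a_n\varphi'(Y_n))+O\big(s_n^{-1}+s_n\pi^n(\Omega_n)\big).
\]
By~\eqref{eq:stein}, every weak limit point of $Y_n$ has the stationary position law of the zig-zag process. The expected number of changes of $z_n(X^n(t))$ on $[0,t_0]$ is at most $s_nt_0\pi^n(\Omega_n)\to0$. So $Y^n=Y^n(0)+U^n$ on $[0,t_0]$ with probability tending to one. By stationarity, \eqref{eq:ratehyp} holds with $\eta_n=Y_n$ and the function $(\eta,y)\mapsto g(\eta+y)$. Apply Lemma~\ref{lem:coupling}.
\end{proof}

\subsection{The general scaling limit}

Now $s_n=n^{1/2}$ and $W_n=n^{-1/2}D$. The Metropolis acceptance probability has a kink, and because of this $\cA D$ may be sensitive to single spins. We therefore smooth $D$, leaving the chain unchanged. With $\varepsilon:=n^{-1/4}$ and $w_\varepsilon(u):=w(\sqrt{u^2+\varepsilon^2})$, let
\begin{equation}\label{eq:ln}
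\widetilde D:=\sum_iw_\varepsilon(u_i)\xi_i,\qquad\widetilde W_n:=n^{-1/2}\widetilde D,\qquad l_n:=\frac{\cA\widetilde D}{na_n}.
\end{equation}

\begin{lemma}\label{lem:smooth}
We have $[\widetilde D]\le C$, $|l_n|\le C$ and
\[
[l_n]\le Cn^{-3/4},\qquad\pi\big((\cG\widetilde D)^2\big)\le Cn^{5/4},\qquad\pi\big((W_n-\widetilde W_n)^2\big)\le Cn^{-1/4}.
\]
\end{lemma}
\begin{proof}
We have $|w-w_\varepsilon|\le\varepsilon$, $|w_\varepsilon'|\le1$ and $|w_\varepsilon''|\le3/\varepsilon$. The last claim is Lemma~\ref{lem:moments}(i) with $\chi=w-w_\varepsilon$. The summand $f_i=w_\varepsilon(u_i)(x_i-\tanh u_i)$ satisfies
\[
|\partial_kf_i|\le C\bar K_{ik},\qquad|\partial_{k'}\partial_kf_i|\le C\varepsilon^{-1}\bar K_{ik}\bar K_{ik'} .
\]
Hence $[\widetilde D]\le C$ and $|l_n|\le C$, and $\sum_k\max_x|\partial_{k'}\partial_k\widetilde D|\le C/\varepsilon$ for each $k'$. By~\eqref{eq:product} and the bounds on the differences of $p_k$ and $x_kp_k$, it follows that $[\cA\widetilde D]+[\cG\widetilde D]\le C/\varepsilon$. This gives the bound on $[l_n]$, as $a_n\ge e^{-2\Lambda}$ and $[a_n]\le C/n$. Finally, Lemma~\ref{lem:ibp} yields $\pi((\cG\widetilde D)^2)\le\frac n2[\widetilde D][\cG\widetilde D]\le Cn/\varepsilon$.
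\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) By~\eqref{eq:basic} and Lemma~\ref{lem:smooth}, the vector $(a_n,l_n,\widetilde W_n)$ is tight. Pass to a subsequence along which it converges in law to $(a,l,W)$.

Apply~\eqref{eq:dynkin} to $\widetilde W_n$. The drift is $J^na_nl_n+\cG\widetilde D/(2n)$. Its second term tends to zero in $L^2(\pi^n)$, and the martingale has variance $O(n^{-1/2})$. Each of the Poisson$(n^{1/2}t_0)$ transitions up to time $t_0$ changes $a_nl_n$ by at most $Cn^{-3/4}$. Comparing with~\eqref{eq:speed}, we obtain
\[
\sup_{t\le t_0}\big|\widetilde W_n(X^n(t))-\widetilde W_n(X^n(0))-l_n(X^n(0))\,U^n(t)\big|\to0\quad\text{in probability}.
\]
By stationarity, $\E\int_0^{t_0}|W_n-\widetilde W_n|(X^n(t))\,dt\to0$. So Lemma~\ref{lem:coupling} applies with $\eta_n=(l_n,\widetilde W_n)$ and limiting rate function $y\mapsto W+ly$.

It remains to find the law of $W$. Let $\varphi\in C_c^\infty(\R^3)$ and $f=\varphi(a_n,l_n,\widetilde W_n)$, and denote partial derivatives of $\varphi$ by subscripts. Taylor's theorem and Lemma~\ref{lem:smooth} give, uniformly in $k$ and $x$,
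\[
\partial_kf=n^{-1/2}\varphi_3\,\partial_k\widetilde D+O(n^{-3/4}),\qquad\text{so}\qquad n^{-1/2}\cA f=a_nl_n\varphi_3+O(n^{-1/4}).
\]
Letting $n\to\infty$ in the identity $\pi(W_nf)=n^{-1/2}\pi(\cA f)$ yields
\[
\E[W\varphi(a,l,W)]=\E[al\,\varphi_3(a,l,W)].
\]
On $\{l=0\}$ this forces $W=0$. On $\{l\ne0\}$, by~\eqref{eq:stein}, the conditional law of $W$ given $(a,l)$ has density proportional to $\exp(-y^2/(2al))$. This must be integrable, so $l\ge0$ almost surely, and (i) follows.

(ii) Pass to a further subsequence along which $(a_n,l_n,\widetilde W_n,Y_n)$ converges in law to $(a,l,W,Y_*)$. Since $n^{-1/2}\cA Y_n=a_n$, the same computation gives $\E[W\varphi]=\E[al\varphi_3+a\varphi_4]$ for $\varphi\in C_c^\infty(\R^4)$. Change variables to $V:=W-lY_*$. Then for $\psi\in C_c^\infty(\R^4)$,
\[
\E[(V+lY_*)\,\psi(a,l,V,Y_*)]=\E[a\,\psi_4(a,l,V,Y_*)].
\]
By~\eqref{eq:stein}, given $(a,l,V)$ the variable $Y_*$ has density proportional to $\exp(-(Vy+\frac12ly^2)/a)$. Integrability forces $l>0$, and this law is $\cN(Z,a/l)$ with $Z:=-V/l$. Now apply Lemma~\ref{lem:coupling} with $\eta_n=(l_n,\widetilde W_n,Y_n)$. The process $Y^n=Y^n(0)+U^n$ converges, jointly with $J^n$, to $Z+Y$, where $Y:=Y_*-Z+U$. Since $W+lU=lY$, the claim follows. For later use we note that
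\begin{equation}\label{eq:centre}
(l_n,\ W_n-l_nY_n)\to(l,-lZ)\quad\text{in law}.
\end{equation}
\end{proof}

\subsection{Estimates on regular graphs}

Assumption~\ref{ass:regular} is in force. We use two classical facts about models with non-negative couplings and fields. By the inequalities of \citet{Griffiths}, the means and covariances of the spins are non-negative, and the means increase with the couplings. By the GHS inequality \citep{GHS}, $\pi(M)$ is concave in $h\ge0$.

The next lemma is a form of the mean-field and Bethe bounds of \citet{Fisher}, \citet{Thompson} and \citet{Krinsky}. We include its short proof.

\begin{lemma}\label{lem:bethe}
For each $n$ and each field $h>0$ there is a $q\in[0,1)$ such that
\[
\artanh q\le h+\beta_n(1-1/d_n)\,q\qquad\text{and}\qquad\pi(m)\le h+\beta_nq .
\]
\end{lemma}
\begin{proof}
Let $\kappa=\beta_n/d_n$ and $t=\tanh\kappa$. Write $\langle\cdot\rangle_\Gamma$ for expectations in the model that keeps only the edges of a subgraph $\Gamma$ of $G_n$. Let $q$ be the maximum of $\langle x_k\rangle_{G_n-e}$ over all vertices $k$ and edges $e\ni k$. If $e=\{i,k\}$ belongs to $\Gamma$ and $\Gamma'=\Gamma-e$, then by Griffiths' inequalities
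\[
\langle x_i\rangle_\Gamma=\frac{\langle x_i\rangle_{\Gamma'}+t\langle x_k\rangle_{\Gamma'}}{1+t\langle x_ix_k\rangle_{\Gamma'}}\le\frac{\langle x_i\rangle_{\Gamma'}+t\langle x_k\rangle_{\Gamma'}}{1+t\langle x_i\rangle_{\Gamma'}\langle x_k\rangle_{\Gamma'}}\qquad\text{and}\qquad\langle x_k\rangle_{\Gamma'}\le q .
\]
So deleting an edge at $i$ lowers $\artanh\langle x_i\rangle$ by at most $\artanh(tq)\le\kappa q$. For an isolated vertex $\artanh\langle x_i\rangle=h$. Delete the edges at $i$ one at a time, starting from $G_n-e$ with $e\ni i$ for the first claim and from $G_n$ for the second.
\end{proof}

\subsubsection{Away from the critical point}

By the symmetry $x\mapsto-x$ we may assume $h\ge0$. Put $u_*:=\beta m_0+h$, so that $\tanh u_*=m_0$.

\begin{lemma}\label{lem:equilibrium}
Suppose $d_n\to\infty$. In cases (a) and (b) of Theorem~\ref{thm:noncritical},
\begin{equation}\label{eq:equilibrium}
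\frac1n\sum_i\pi\big(\big||u_i|-u_*\big|\big)\to0\qquad\text{and}\qquad\limsup_n\pi(Y_n^2)\le v .
\end{equation}
In case (b), moreover, $\pi^n(|M|\le2)$ is exponentially small in $n$.
\end{lemma}
\begin{proof}
\emph{Case (a).} Let $\Phi_n(\beta',h'):=n^{-1}\log\sum_x\exp(\frac12\beta'x^\top Px+h'M)$. For regular graphs with $d_n\to\infty$, \citet[Theorem 2.1]{BM} prove that $\Phi_n$ converges pointwise on $[0,\infty)\times\R$ to the function $\Phi$ of~\eqref{eq:Phi}. The $\Phi_n$ are convex and uniformly Lipschitz.

The first claim is trivial if $\beta=0$, so let $\beta>0$. The maximizer in~\eqref{eq:Phi} is unique, so $\Phi$ is differentiable at $(\beta,h)$ with gradient $(m_0^2/2,m_0)$. By convexity $\nabla\Phi_n(\beta_n,h)$ converges to this gradient, that is,
\[
n^{-1}\pi(x^\top Px)\to m_0^2,\qquad\pi(m)\to m_0 .
\]
Let $R=(Px)_I$, where $x\sim\pi^n$ and $I$ is an independent uniform vertex. Both $R$ and $\tanh(\beta_nR+h)$ have mean $\pi(m)$, and their product has mean $n^{-1}\pi(x^\top Px)$. So their covariance tends to zero. The map $y\mapsto\tanh(\beta_ny+h)$ has derivative at least $c$ on $[-1,1]$, so this covariance is at least $c\Var(R)$. Hence $R\to m_0$ in $L^2$, which proves the first claim.

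We have $\pi(Y_n^2)=\partial_h^2\Phi_n(\beta_n,h)$. Suppose $h>0$. By convexity, $\partial_h\Phi_n(\beta_n,\cdot)$ converges pointwise on $(0,\infty)$ to $m_0(\beta,\cdot)$, whose derivative at $h$ is $v$. These functions are concave by the GHS inequality, so their derivatives at $h$ converge to $v$. If instead $h=0$ and $\beta<1$, then for large $n$ Lemma~\ref{lem:bethe} gives $\partial_h\Phi_n(\beta_n,h')\le h'/(1-\beta_n)$ for all $h'>0$. Letting $h'\downarrow0$ yields $\pi(Y_n^2)\le1/(1-\beta_n)\to v$.

\emph{Case (b).} We use the Hubbard-Stratonovich transformation. Let $\zeta=\beta_nm+(\beta_n/n)^{1/2}N$, with $N$ standard normal and independent of $x\sim\pi^n$. Given $\zeta$, the law $\nu_\zeta$ of $x$ is proportional to $\exp(\frac12\beta_nx^\top Qx+\zeta M)$. The density of $\zeta$ is proportional to $e^{-nV_n}$, where
\[
V_n(\zeta)=\frac{\zeta^2}{2\beta_n}-\frac1n\log\sum_xe^{\frac12\beta_nx^\top Qx+\zeta M}=\frac{\zeta^2}{2\beta_n}-\log(2\cosh\zeta)+O(\lambda_n)
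\]
uniformly in $\zeta$. The function $V_n$ is even, and its limit is minimal exactly at $\pm u_*$. Hence $\P(||\zeta|-u_*|>\delta)$ is exponentially small for each $\delta>0$, and then so is $\pi^n(||m|-m_0|>\delta)$. This proves the statement about $|M|\le2$. It also proves the first claim, because $u_i=\beta_n(m+(Qx)_i)$ and $n^{-1}\sum_i|(Qx)_i|\le\lambda_n$.

\citet[Theorem 1]{EKZ} show the following. If $\nu\propto\exp(\frac12x^\top Bx+b^\top x)$ on $S^n$, with $B$ positive semidefinite and $\|B\|<1$, then
\[
(1-\|B\|)\Var_\nu(f)\le\sum_i\nu\big(\Var_\nu(f\mid x_k,\,k\ne i)\big).
\]
We may take $B=\beta_n(Q+\lambda_nI)$ for $\nu_\zeta$, and then $\|B\|\to0$. The local fields of $\nu_\zeta$ are $\zeta+\beta_n(Qx)_i+O(1/n)$. Taking $f=M$ we obtain, uniformly in $\zeta$,
\[
V_n''(\zeta)=\frac1{\beta_n}-\frac{\Var_{\nu_\zeta}(M)}n\ge\frac1\beta-(1-\tanh^2\zeta)-o(1).
\]
On $[u_*-\delta,u_*+\delta]$ this is at least $\gamma/\beta-2\delta-o(1)$. A density $e^{-V}$ on an interval, with $V''\ge\kappa>0$, has variance at most $1/\kappa$ \citep{BL}. The event that $|\zeta|$ lies outside this interval is exponentially unlikely, and $\zeta$ has bounded fourth moment. Letting $n\to\infty$ and then $\delta\downarrow0$, we find $\limsup_nn\Var(|\zeta|)\le\beta/\gamma$.

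Outside an exponentially unlikely event, $|\zeta|=\beta_n|m|+(\beta_n/n)^{1/2}\sign(M)N$. The variable $\sign(M)N$ is standard normal and independent of $x$. Since $\pi(Y_n^2)=n\Var(|m|)$, it follows that
\[
n\Var(|\zeta|)=\beta_n^2\,\pi(Y_n^2)+\beta_n+o(1).
\]
Thus $\limsup_n\pi(Y_n^2)\le(1-\gamma)/(\beta\gamma)=v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noncritical}, convergence]
We verify the conditions of Proposition~\ref{prop:criterion}. The event $\Omega_n$ is empty in case (a) and is contained in $\{|M|\le2\}$ in case (b). By~\eqref{eq:equilibrium} and~\eqref{eq:basic}, $Y_n$ is tight and $a_n\to1-m_0$ in $L^1$.

By~\eqref{eq:equilibrium} we also have $n^{-1}\sum_i\pi(|\tau_i^2-m_0^2|)\to0$. Since
\[
\tfrac12\partial_k\Xi=1-\sum_iK_{ik}(1-\tau_i^2)+O(1/d_n)
\]
and the rows and columns of $K$ sum to $\beta_n$, it follows that $n^{-1}\sum_k\pi(|\frac12\partial_k\Xi-\gamma|)\to0$. The third identity of Lemma~\ref{lem:ibp} now gives
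\[
n^{-1}\pi(\Xi^2)\to(1-m_0^2)\gamma=\gamma^2v,\qquad n^{-1/2}\pi(\Xi\,Y_n)\to1-m_0^2=\gamma v .
\]
In case (b) the contribution of $\Omega_n$ to the second limit is exponentially small. Therefore
\[
\limsup_n\pi\big((n^{-1/2}\Xi-\gamma Y_n)^2\big)\le\gamma^2v-2\gamma^2v+\gamma^2v=0 .
\]
Lemma~\ref{lem:moments}(i) with $\chi=w-w(u_*)$, together with~\eqref{eq:equilibrium}, shows that $\pi((D-w(u_*)\Xi)^2)=o(n)$. Hence $W_n-w(u_*)\gamma Y_n\to0$ in $L^2$. Finally, $w(u_*)\gamma=l(h,\beta)$.
\end{proof}

The converse is proved in Section~\ref{sec:proof-bounded}.

\subsubsection{At critical temperature}

For $f\in\R^n$ write $|f|_q=(n^{-1}\sum_i|f_i|^q)^{1/q}$. Let $e:=Qx$, so that $u_i=\beta_n(m+e_i)$ and $\sum_ie_i=0$.

\begin{lemma}\label{lem:fields}
Suppose $h=0$, $\beta_n\to1$ and $\limsup_n\lambda_n<1$. Then $\pi(|e|_4^4)\le C/d_n^2$ for large $n$.
\end{lemma}
\begin{proof}
Put $r_i=\tau_i-\tanh(\beta_nm)$, so that $|r_i|\le\beta_n|e_i|$. As $Q\one=0$, we have $e=Q\xi+Qr$. Hence $|e|_2\le|Q\xi|_2+\beta_n\lambda_n|e|_2$, and so $|e|_2\le C|Q\xi|_2$. By Jensen's inequality, with squares taken entrywise,
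\[
|Pr|_4^2\le|P(r^2)|_2\le\lambda_n|r|_4^2+|r|_2^2 .
\]
Thus $|Qr|_4\le\lambda_n^{1/2}|r|_4+2|r|_2$, and
\[
|e|_4\le|Q\xi|_4+\beta_n\lambda_n^{1/2}|e|_4+C|Q\xi|_2 .
\]
It follows that $|e|_4\le C|Q\xi|_4$. Each row of $Q$ has squared Euclidean norm $1/d_n-1/n$, so Lemma~\ref{lem:moments}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Here $Y_n=n^{1/4}m$ and $W_n=n^{-1/4}D$. Write $g(y)=y^3/3-\theta y$.

\emph{Sufficiency.} Suppose $d_n/n^{1/2}\to\infty$. By Lemma~\ref{lem:fields}, $\rho_n:=n^{1/4}|e|_4$ satisfies $\pi(\rho_n^4)\to0$. Expand $\tanh(\beta_n(m+e_i))$ around $\beta_nm$, using $|\tanh''y|\le2|y|$. The linear terms sum to zero, and we obtain
\begin{equation}\label{eq:critexp}
n^{-1/4}\Xi=g_n(Y_n)+O\big(|Y_n|\rho_n^2+\rho_n^3\big),\qquad g_n(y):=n^{1/2}y-n^{3/4}\tanh(\beta_nn^{-1/4}y).
\end{equation}
Uniformly for $|y|\le n^{1/4}$,
\[
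yg_n(y)\ge cy^4-Cy^2,\qquad|g_n(y)-g(y)|\le o(1)(1+y^4).
\]
Lemma~\ref{lem:ibp} gives $\pi(Y_n\,n^{-1/4}\Xi)=n^{-1}\sum_i\pi(1-\tau_i^2)\le1$. Multiplying~\eqref{eq:critexp} by $Y_n$, we get
\[
c\,\pi(Y_n^4)\le1+C\pi\big(Y_n^2+Y_n^2\rho_n^2+|Y_n|\rho_n^3\big).
\]
By Young's inequality $\pi(Y_n^4)$ is bounded. Then~\eqref{eq:critexp} and H\"older's inequality show that $n^{-1/4}\Xi-g(Y_n)\to0$ in $L^1$.

We now pass from $\Xi$ to $D$. The function $F_i:=w(u_i)-w(\beta_n(m-x_i/n))$ does not depend on $x_i$, and by~\eqref{eq:Da}
\[
D=w(\beta_nm)\,\Xi+\sum_iF_i\xi_i+O(1).
\]
We have $|F_i|\le C(|e_i|+1/n)$ and $|\partial_kF_i|\le C(P_{ik}+1/n)$. By Lemmas~\ref{lem:moments}(iii) and~\ref{lem:fields}, the second moment of $\sum_iF_i\xi_i$ is at most $Cn/d_n=o(n^{1/2})$. Also $w\le1$ and
\[
\pi\big(|w(\beta_nm)-1|\,|g(Y_n)|\big)\le Cn^{-1/4}\pi(|Y_ng(Y_n)|)\to0 .
\]
Hence $W_n-g(Y_n)\to0$ in $L^1$. Finally $n^{-1}\sum_i|\tau_i|\le\beta_n(|m|+|e|_4)$, so $a_n\to1$ in $L^1$ by~\eqref{eq:basic}. Proposition~\ref{prop:criterion} applies.

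\emph{Necessity.} Suppose the convergence holds but $d_n/n^{1/2}\not\to\infty$. Then $Y_n$ converges in law to $\mu\propto e^{-\Psi(y)}dy$, where $\Psi(y)=y^4/12-\theta y^2/2$. There is a $\kappa>0$ such that, along a subsequence,
\[
n^{1/2}\big(1-\beta_n(1-1/d_n)\big)\ge\kappa-\theta .
\]
For $s>0$ let $y_s$ be the unique positive root of $\Psi'(y)+\kappa y=s$. Apply Lemma~\ref{lem:bethe} with field $sn^{-3/4}$. As $\artanh q\ge q+q^3/3$, the number $y=n^{1/4}q$ satisfies $\Psi'(y)+\kappa y\le s$, so $y\le y_s$. The second bound of the lemma becomes
\[
\frac d{ds}\log\pi(e^{sY_n})\le sn^{-1/2}+\beta_ny_s .
\]
Integrating and using Fatou's lemma,
\[
\log\int e^{sy}\,d\mu\le\int_0^sy_r\,dr\le sy_s-\Psi(y_s)-\tfrac12\kappa y_s^2 .
\]
The last step holds because the right side equals $\max_{y\ge0}\{sy-\Psi(y)-\frac12\kappa y^2\}$, which is non-negative and has derivative $y_s$ in $s$.

As $s\to\infty$ we have $y_s\sim(3s)^{1/3}$, so $|\Psi'|\le Cs$ on $[y_s,y_s+1/s]$. Restricting the integral to this interval shows that the left side is at least $sy_s-\Psi(y_s)-\log s-C$. Thus $\frac12\kappa y_s^2\le\log s+C$ for all large $s$, a contradiction.
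\end{proof}

\subsection{Estimates on graphs of bounded degree}\label{sec:proof-bounded}

Assumption~\ref{ass:degree} is in force, and distances are measured in the interaction graph.

\subsubsection{Non-degeneracy}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $\nu\propto\exp(\sum_if_i)$ and $F=\sum_ig_i$, where $f_i$ and $g_i$ are bounded in absolute value by $C_0$ and depend only on the spins within distance $2$ of $i$. Suppose $\sum_k\max_x|\partial_kF|\ge c_0n$. There are $c>0$ and $n_0$, depending only on $c_0,C_0,\Delta$, such that
\[
\nu(|F-z|\ge cn^{1/2})\ge c\qquad\text{for all }z\in\R\text{ and }n\ge n_0 .
\]
\end{lemma}
\begin{proof}
Partition the sites into a bounded number of classes, such that distinct sites of one class are at distance at least $5$. Some class $I$ has $\sum_{k\in I}\max_x|\partial_kF|\ge cn$. No $f_i$ or $g_i$ involves two sites of $I$. Given the spins outside $I$, the spins in $I$ are therefore independent, each takes either value with probability at least $c$, and
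\[
F=\text{constant}+\tfrac12\sum_{k\in I}x_k\,\partial_kF,
\]
where the bounded coefficients $\partial_kF$ are determined by the spins outside $I$.

Each $\partial_kF$ depends on a bounded number of spins, so it attains its maximal absolute value with $\nu$-probability at least $c$. Thus $\sum_{k\in I}|\partial_kF|$ has mean at least $cn$, and it is always at most $Cn$. With probability at least $c$ it is therefore at least $cn$, and then the conditional variance of $F$ is at least $cn$. On this event the Berry-Esseen theorem shows that, for small $c$ and large $n$, any interval of length $2cn^{1/2}$ has conditional probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noncritical}, converse]
We may assume $h\ge0$, and pass to a subsequence along which $d_n=d\ge4$ is constant. Suppose the stated convergence holds. Then $Y_n$ is tight, and Theorem~\ref{thm:general}(ii) applies along a further subsequence. Almost every path of its limit has speed $a$ and, by ergodicity, long-run occupation measure $\cN(Z,a/l)$. Hence $(a,l,Z)=(a',l',0)$ almost surely. By~\eqref{eq:centre},
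\begin{equation}\label{eq:contra}
n^{-1/2}(D-l'M+l'z_n)\to0\quad\text{in probability}.
\end{equation}

Let $n>d+1$. As $G_n$ is connected, each vertex $k$ has a vertex $k'$ at distance exactly $2$. Set all spins except $x_k$ and $x_{k'}$ to $+1$. The only terms $x_ip_i$ of $D$ that involve both spins are those of their common neighbours $i$. For these, with $\kappa=\beta_n/d$, we have $u_i=h+\kappa(d-2+x_k+x_{k'})\ge0$, and so $x_ip_i=e^{-2u_i}$. At this configuration, for large $n$,
\[
\partial_{k'}\partial_k(D-l'M)\ge e^{-2h-2\kappa(d-2)}(e^{2\kappa}-e^{-2\kappa})^2\ge c .
\]
Hence $\max_x|\partial_k(D-l'M)|\ge c/2$ for every $k$. Lemma~\ref{lem:anti} with $\nu=\pi^n$ contradicts~\eqref{eq:contra}.
\end{proof}

From now on constants depend only on $\Lambda$ and $\Delta$. Put $B:=\cA D$ and $b_n:=B/n$.

\begin{lemma}\label{lem:positive}
There is a $b_*>0$ such that $\pi^n(b_n\le b_*)\le\exp(-cn^{1/2})$ for large $n$.
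\end{lemma}
\begin{proof}
For $0\le\alpha\le1$ let $\phi=e^{-\alpha B}$ and $\nu_\alpha\propto\phi\,\pi^n$. We have $B=\sum_i\cA(x_ip_i)$, and the $i$-th term is bounded and depends only on spins within distance $2$ of $i$. Moving from $-\one$ to $\one$ one spin at a time shows that
\[
\sum_k\max_x|\partial_kD|\ge D(\one)-D(-\one)\ge2e^{-2\Lambda}n .
\]
By Lemma~\ref{lem:anti}, there is a $c_1>0$ with $\nu_\alpha(D^2)\ge c_1n\ge1$ for all $\alpha\in[0,1]$ and large $n$.

Since $[B]\le C$, we have $|\partial_k\phi|\le C\alpha\phi$. The identity $\pi(D^2\phi)=\pi(\cA(D\phi))$ and~\eqref{eq:product} give
\[
\nu_\alpha(D^2)\le\nu_\alpha(B)+C\alpha n\,\nu_\alpha(|D|+1)\le\nu_\alpha(B)+C_1\alpha n^{1/2}\nu_\alpha(D^2),
\]
where we may take $C_1\ge1$. So $\nu_\alpha(B)\ge c_1n/2$ for $\alpha\le\alpha_0:=(2C_1n^{1/2})^{-1}$. As $\nu_\alpha(B)=-\frac d{d\alpha}\log\pi(e^{-\alpha B})$, we obtain $\pi(e^{-\alpha_0B})\le e^{-\alpha_0c_1n/2}$. Markov's inequality gives the claim with $b_*=c_1/4$.
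\end{proof}

\subsubsection{An almost conserved quantity}

We construct a version of the centre $Z$ for finite $n$, by adding two correctors to $M$.

\begin{lemma}\label{lem:corrector}
For large $n$ there is a function $H:S^n\to\R$ with
\[
\pi((M-H)^2)\le Cn,\qquad[H]\le C,\qquad\pi((\cA H)^2)\le C .
\]
\end{lemma}
\begin{proof}
Call $n^{-1}\sum_if_i$ a \emph{local average} if the $f_i$ are uniformly bounded and each depends only on spins within a bounded distance of $i$. If $f$ is a local average, then $[f]\le C/n$ and $\cA f$ is a local average. Both $a_n$ and $b_n$ are local averages. A fixed smooth function $E$ of finitely many local averages satisfies $|E|\le C$, $[E]\le C/n$ and $|\cA E|\le C$.

Fix a smooth function $\psi$ on $\R$ with $\psi(b)=1/b$ for $b\ge b_*$. The functions
\[
E_1:=a_n\psi(b_n),\qquad E_1':=\psi(b_n)\,\cA a_n+a_n\psi'(b_n)\,\cA b_n,\qquad E_2:=E_1'\psi(b_n)
\]
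are all of the type just described. By Taylor's theorem $\cA E_1=E_1'+O(1/n)$. Define
\[
H:=M-E_1D+E_2\,\frac{D^2}{2n}.
\]
Since $|D|\le n$ and $[D]\le C$, we have $[D^2/n]\le C$, $[H]\le C$ and $|M-H|\le C|D|$. With~\eqref{eq:basic} this gives the first two claims.

By~\eqref{eq:product}, $|\cA(fg)-f\cA g-g\cA f|\le\frac n2[f][g]$. Therefore, uniformly on $S^n$,
\[
\cA(E_1D)=nE_1b_n+E_1'D+O(1),\qquad\cA\Big(E_2\frac{D^2}{2n}\Big)=E_2b_nD+O\Big(1+\frac{D^2}n\Big).
\]
Together with $\cA M=na_n$, this gives
\[
\cA H=(na_n-E_1'D)\,\big(1-b_n\psi(b_n)\big)+O(1+D^2/n).
\]
The first term is $O(n)$ and vanishes when $b_n\ge b_*$. By Lemma~\ref{lem:positive} its second moment is bounded. For the remainder, Lemma~\ref{lem:ibp} and~\eqref{eq:basic} give $\pi(D^4)=\pi(\cA(D^3))\le Cn\,\pi(D^2+1)\le Cn^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffusive}]
Since $|M|\le n$, we may assume that $n$ is large and $t\le n^2$. We use the forward-backward martingale decomposition of \citet{LZ}. For distinct states,
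\[
\pi^n(x)\,T^n\big((x,j),(x',j')\big)=\pi^n(x')\,T^n\big((x',-j'),(x,-j)\big).
\]
So the right-continuous version of $(X^n(t-r),-J^n(t-r))_{0\le r\le t}$ is again a stationary LMH process. Apply~\eqref{eq:dynkin} with $f=H$ to both processes and subtract. The terms in $\cG H$ cancel, and
\[
H(X^n(t))-H(X^n(0))=\frac1n\int_0^tJ^n(r)\,\cA H(X^n(r))\,dr+\tfrac12\big(R_H(t)-R_H'(t)\big),
\]
where $R_H'(t)$ has the same law as $R_H(t)$. By stationarity and Lemma~\ref{lem:corrector}, the $L^2$ norm of the right side is at most $Ct/n+Ct^{1/2}\le Ct^{1/2}$. Replacing $H$ by $M$ at the two end points costs at most $Cn^{1/2}$. This proves the bound.

For the last statement, at most $\Delta+1$ terms of $D-\widetilde D$ depend on a given spin, and each is at most $2\varepsilon$ in absolute value. Hence $a_nl_n=b_n+O(n^{-1/4})$. By Lemma~\ref{lem:positive}, $l\ge al\ge b_*$ almost surely.
\end{proof}

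\end{document}
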